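\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tabularx}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}

\title{Identifying $K$ separated point heat sources in the plane from $O(\sqrt{\log K})$ temperature sensors: nested layouts and unavoidable ambiguities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many fixed temperature sensors are needed to determine every configuration of at most $K\geq2$ constant positive point heat sources in the whole-space model. In the plane, $2K+1$ sensors in general position are known to suffice. We prove that if the sources lie in a known compact planar region and are at least $\delta$ apart, then at most $23\sqrt{\log_2K}$ suitably placed sensors suffice, each read without noise at $2K+1$ arbitrary positive times. The layout depends on the region, on $K$, and on $\delta$, but the number of sensors depends only on $K$. Uniqueness holds among all nonnegative measures on the region. If the strengths are bounded above and below, the parameters are Lipschitz stable and the source count is determined at sufficiently small noise. The sensor spacing and the stability constant are not estimated. The separation hypothesis cannot be dropped: for any $S$ sensors in dimension $d\geq2$, we construct two disjoint sets of at most $(S+1)!/2$ unit sources with identical temperature histories. Hence no finite layout identifies all finite configurations, and without separation at least $(1-o(1))\ln K/\ln\ln K$ sensors are necessary.
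\end{abstract}

\section{Introduction}

Hot spots in a conducting body often have to be located with a small number of temperature sensors, installed before anything is known about the sources. Reconstruction methods for this task include the parameter estimation of Le Niliot and Lef\`evre \cite{LeNiliot2004} and the fundamental-solution approach of Ling et al.\ \cite{Ling2006}. Yang and Deng \cite{Yang2026} recently treated an unknown number of constant positive sources by sparse selection and continuous fitting. They proved that $d+1$ affinely independent sensors determine a single source in $\R^d$. For several sources, their guarantee for the selected count assumes a gap between the true response and all smaller models. Whether such a gap exists depends on a more basic question: how many sensors are needed before the data determine \emph{every} configuration of at most $K$ sources?

In a disc, the spectral structure allows sources to be identified from flux measurements at two boundary points, as in the work of Rundell and Zhang \cite{Rundell2020} and Dalmasso et al.\ \cite{Dalmasso2026}. In the whole space, a sensor records only the total strength at each distance, and the distances seen by different sensors carry no source labels. Jin and Zhou \cite{Jin2026} proved that, for $d\geq2$, any $dK+1$ sensors in affine general position identify $K$ positive sources, and that some such layout of $dK$ sensors fails. They left open how much can be saved by designing the layout. They also showed that $d+1$ sensors suffice if they are placed adaptively, if a null set of configurations is excluded, or if the \emph{distances} of the sources from a reference point are separated. The last hypothesis fails for two sources on a common circle about that point, however far apart they are. Related results for spherical means \cite{Salman2016} and for scattered waves \cite{Liu2025} use a number of sensors that is at least linear in $K$.

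The corresponding problem for parallel projections belongs to discrete tomography. Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y, and \v{S}kovro\v{n} \cite{MPS2008} showed that $O(\log K\log\log K)$ generic directions determine every planar set of $K$ points, while a classical cube construction shows that more than $\log_2K$ directions are needed. Lester and S{\o}rensen \cite{Lester2026}, building on lemmas of Hair and Sahai, obtained the same upper bound in every fixed dimension. Their bound carries over to heat sources of unit strength (Section~\ref{sec:factorial}). The cube construction does not carry over to general layouts, because the level sets of a sensor are curved. For circular means, Agranovsky and Quinto \cite{AQ1996} characterized the sets of centers that determine compactly supported planar functions, and no finite set does so. They later described the stationary sets of waves whose initial data are finitely supported distributions \cite{AQ2001}. These classes are larger than the class of point masses considered here.

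This paper shows that curvature allows a designed layout to use far fewer than $\log K$ sensors. We establish two main results.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Given a compact planar region, $K\geq2$, and $\delta>0$, there is a layout of at most $23\sqrt{\log_2K}$ sensors that identifies every configuration of at most $K$ positive sources in the region with mutual distances at least $\delta$ (Theorem~\ref{thm:main}). The competing source may be any nonnegative measure on the region. Clusters of up to $m$ arbitrarily close sources can be allowed by using $m$ times as many sensors.
\item For every layout of $S$ sensors in $\R^d$, $d\geq2$, every nonempty open set contains two disjoint configurations of at most $(S+1)!/2$ unit sources with the same temperature histories (Theorem~\ref{thm:factorial}).
\end{enumerate}
Thus, for large $K$, separated planar sources can be identified with fewer sensors than any layout needs for unrestricted sources. This holds for every prescribed $\delta>0$, however small, although the layout changes with $\delta$. We do not prove that the order $\sqrt{\log K}$ is optimal.

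The layout in (i) consists of small groups of sensors that approach one point at geometrically decreasing distances. Clustering the sensors is an idea taken from \cite{Jin2026}, where one scale is used. In the limit of small spacing, an ambiguity produces a block of $N$ sources on one circle, and the next scale splits this block into smaller ones. Passing repeatedly to the smallest part, as in the cut arguments of \cite{MPS2008}, would give a logarithmic bound. The new step combines a short cycle in a graph of equal distances with the curvature of the circle. It shows that the number of parts is at least $2^{\sqrt{(\log_2N)/2}}$, so that order $\sqrt{\log K}$ scales exhaust the sources.

Section~\ref{sec:model} reduces finitely many readings to distance measures. Section~\ref{sec:design} constructs the layout and proves (i). Section~\ref{sec:stability} derives stability, correct source counting, and a version for a finite plate with unknown boundary conditions. Section~\ref{sec:limits} proves (ii) and a lower bound for collinear sensors, and Section~\ref{sec:conclusions} discusses the scope of the results.

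\section{Temperature readings and distance measures}\label{sec:model}

\subsection{Source configurations and observations}

Let $\mu$ be a finite nonnegative measure on a compact region $\Z\subset\R^d$, $d\geq2$. For a known diffusivity $\kappa>0$, the temperature $u_\mu$ solves
\begin{equation}\label{eq:pde}
 \partial_tu_\mu-\kappa\Delta u_\mu=\mu\quad\text{in }\R^d\times(0,\infty),
 \qquad u_\mu(\cdot,0)=0.
\end{equation}
At a sensor $b\notin\Z$, Duhamel's formula gives
\begin{equation}\label{eq:response}
 u_\mu(b,t)=\int\phi_t\big(|z-b|^2\big)\,d\mu(z),\qquad
 \phi_t(s)=\int_0^t(4\pi\kappa\tau)^{-d/2}e^{-s/(4\kappa\tau)}\,d\tau .
\end{equation}
The readings are the values of $u_\mu$ at $S$ sensors and at times $0<t_1<\cdots<t_T$. A \emph{configuration} is a measure $\mu=\sum_{j=1}^ka_j\delta_{z_j}$ with distinct locations $z_j\in\Z$ and strengths $a_j>0$.

Let $m\geq1$ be an integer and let $\delta>0$. A finite indexed family $(z_j)_{j\in J}$, in which points may be repeated, is called \emph{$(m,\delta)$-regular} if
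\begin{equation}\label{eq:regular}
 \#\{i\in J:|z_i-z_j|<\delta\}\leq m\qquad\text{for every }j\in J.
\end{equation}
This is a variant of the Rayleigh index used in super-resolution \cite{Donoho1992}. For $m=1$ it says that the mutual distances are at least $\delta$, and $m=2$ admits arbitrarily close pairs. Regularity is inherited by subfamilies. It is also preserved under limits, because the inequality $|z_i-z_j|<\delta$ is strict. We denote by $\M(K,m,\delta)$ the set of configurations of at most $K$ sources in $\Z$ whose locations are $(m,\delta)$-regular.

\subsection{Reduction to distance measures}

The \emph{distance measure} $\mu^b$ is the image of $\mu$ under $z\mapsto|z-b|^2$. By \eqref{eq:response}, it determines the whole temperature history at $b$. The converse for histories on an interval is proved in \cite{Jin2026}. The next proposition needs only finitely many times. Its proof is the standard argument for Chebyshev systems \cite{Karlin1966,deCastro2012}.

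\begin{proposition}\label{prop:times}
Let $T\geq2K+1$ and $b\notin\Z$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $s_1,\ldots,s_k>0$ are distinct and $k\leq K$, then the $2k$ vectors $(\phi_{t_\ell}(s_i))_{\ell=1}^T$ and $(\phi'_{t_\ell}(s_i))_{\ell=1}^T$ are linearly independent.
\item If $\mu$ is a configuration of at most $K$ sources and $\widetilde\mu$ is a finite nonnegative measure on $\Z$ with the same readings at $b$, then $\widetilde\mu^b=\mu^b$.
\end{enumerate}
\end{proposition}

\begin{proof}
The substitution $v=1/(4\kappa\tau)$ gives
\[
 \phi_t(s)=\frac1{4\kappa\pi^{d/2}}\int_{1/(4\kappa t)}^\infty v^{d/2-2}e^{-sv}\,dv .
\]
A nontrivial combination $f$ of $N$ of the functions $\phi_{t_\ell}$ is therefore the Laplace transform of a nonzero function $w$ with at most $N-1$ sign changes. Suppose that $w$ changes sign across $v_0$. Then $e^{-sv_0}(e^{sv_0}f)'$ is the transform of $(v_0-v)w(v)$, which has one sign change fewer. By Rolle's theorem, this operation removes at most one zero. A transform with no sign change has no zeros. Hence $f$ has at most $N-1$ zeros in $(0,\infty)$, counted with multiplicity. Taking $N=2k$ proves (i).

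For (ii), let $s_1,\ldots,s_k$ be the atoms of $\mu^b$. Some nontrivial combination $f$ of $2k+1$ of the functions has a double zero at each $s_i$. These zeros exhaust the permitted number, so after a change of sign $f$ is positive elsewhere. Equality of the readings gives $\int f\,d\widetilde\mu^b=\int f\,d\mu^b=0$. Thus $\widetilde\mu^b$ is carried by $\{s_1,\ldots,s_k\}$, and (i) shows that the masses agree.
\end{proof}

\section{Identification by a nested layout}\label{sec:design}

In this section and the next, $d=2$, points are written $z=(x,y)$, and $\Z$ is a compact subset of the half-plane $\{y>0\}$. After a rigid motion, any point outside the convex hull of the source region can serve as the origin. We fix $K\geq2$, $m\geq1$, and $\delta>0$.

\subsection{Stations and sensor groups}

Put $n=\lfloor\sqrt{8\log_2K}\rfloor$. For $0<h<1$, define the $2n$ \emph{stations}
\begin{equation}\label{eq:stations}
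 c_k=(h^k,0),\qquad c_k'=(h^k,-h^{k+1}),\qquad k=1,\ldots,n.
\end{equation}
We call $k$ the level of $c_k$ and $c'_k$. An \emph{$(h,\eta)$-layout} assigns to each station a group of $4m$ distinct sensors at distance less than $\eta$ from it, in such a way that the line through any two sensors of a group misses the convex hull of $\Z$. For example, each group may be placed on the horizontal line through its station. These conditions are open, so they persist under small perturbations of the sensors. The number of sensors satisfies
\begin{equation}\label{eq:count}
 S\leq8mn\leq23\,m\sqrt{\log_2K}.
\end{equation}

The perpendicular bisector of two points of $\Z$ passes through their midpoint, which lies in the convex hull of $\Z$. Every $(h,\eta)$-layout therefore has the following property:
\begin{equation}\label{eq:bisector}
 \text{at most one sensor of a group is equidistant from two given distinct points of }\Z .
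\end{equation}

\subsection{Short cycles and curvature}

Two elementary facts are needed. The first is a form of the Moore bound \cite{Diestel2017}. Two parallel edges are regarded as a cycle of length two.

\begin{proposition}\label{prop:cycle}
A bipartite multigraph with $V\geq1$ vertices and $E\geq2V$ edges contains a cycle of length at most $2\log_2E-2$.
\end{proposition}

\begin{proof}
Deleting a vertex of degree at most two preserves the property of having at least twice as many edges as vertices. A single vertex does not have this property. Repeated deletion therefore ends at a nonempty subgraph of minimum degree at least three, with $V'\leq E/2$ vertices. Let $2g$ be the length of its shortest cycle. The non-backtracking walks of length at most $g-1$ from a fixed vertex have distinct endpoints. For $g\geq2$ this gives $V'\geq3\cdot2^{g-1}-2\geq2^g$, and for $g=1$ the bound $V'\geq2^g$ is immediate. Hence $E\geq2^{g+1}$.
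\end{proof}

The second fact says that when points slide along a circle with their horizontal differences fixed, a signed sum of their heights can vanish only finitely often. This is where curvature enters. On a straight line, such a sum can vanish identically.

\begin{proposition}\label{prop:curvature}
Let $R>0$, and let $A$ be a set of $L\geq1$ real numbers. There are at most $2^L$ real numbers $\xi$ such that $|X-\xi|<R$ for all $X\in A$ and
\begin{equation}\label{eq:signedsum}
 f_\varepsilon(\xi):=\sum_{X\in A}\varepsilon_X\sqrt{R^2-(X-\xi)^2}=0
 \qquad\text{for some }\varepsilon\in\{-1,1\}^A .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that the admissible interval $I=(\max A-R,\min A+R)$ is nonempty. Each $f_\varepsilon$ is real analytic on $I$. As $\xi$ tends to the left endpoint of $I$, the derivative of the term with $X=\max A$ is unbounded. The other terms have bounded derivatives there, because $0<\max A-X<2R$. Thus no $f_\varepsilon$ vanishes identically, and by analyticity neither does $Q=\prod_\varepsilon f_\varepsilon$.

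As a polynomial in the $L$ square roots, $Q$ is homogeneous of degree $2^L$ and is unchanged when any one root changes sign. It is therefore a polynomial of degree $2^{L-1}$ in the quantities $R^2-(X-\xi)^2$. Consequently, $Q$ is a nonzero polynomial in $\xi$ of degree at most $2^L$, and every solution of \eqref{eq:signedsum} is one of its roots.
\end{proof}

\subsection{Sparsely occupied circles}

The following geometric statement is the main step of the construction.

\begin{proposition}[A sparsely occupied circle]\label{prop:circle}
There is $h_0=h_0(\Z,K,m,\delta)>0$ such that the following holds for $0<h<h_0$. For every $(m,\delta)$-regular family $(z_j)_{j\in J}$ in $\Z$ with $1\leq|J|\leq K$, there are an index $j\in J$ and a station $c$ with
\[
 \#\{i\in J:|z_i-c|=|z_j-c|\}<4m .
\]
\end{proposition}

\begin{proof}
Suppose that the assertion fails along a sequence $h\to0$, and choose a counterexample $z_j=z_j(h)$ for each of these values. Each station $c$ partitions the index set into \emph{$c$-classes}, according to the value of $|z_j-c|$. By assumption, every class has at least $4m$ elements. Passing to a subsequence, we may assume that $J$ and the $2n$ partitions do not depend on $h$, and that
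\[
 z_j(h)\longrightarrow\bar z_j=(\bar x_j,\bar y_j)\in\Z\qquad\text{for every }j\in J.
\]
The family $(\bar z_j)$ is $(m,\delta)$-regular, so at most $m$ indices have the same limit.

For $1\leq k\leq n$, join two indices if they lie in a common class of a station of level at least $k$. Call the connected components \emph{$k$-blocks}. Every block has at least $4m$ elements, and for $k<n$ every $k$-block is a union of $(k+1)$-blocks. Fix $k<n$ and a $k$-block $W$.

\medskip\noindent\textbf{Step 1: assign a label and an offset to each index.}
If $i$ and $j$ lie in the same $c$-class, then
\[
 \frac{|z_i|^2-|z_j|^2}{2h^k}=\frac{c}{h^k}\cdot(z_i-z_j).
\]
By \eqref{eq:stations}, the right-hand side tends to $\bar x_i-\bar x_j$ if $c$ has level $k$, and to zero if $c$ has a higher level. Fix $j_0\in W$. Summation along a chain from $j_0$ to $j$ shows that the limit in
\[
 X_j=\lim_{h\to0}\frac{|z_j|^2-|z_{j_0}|^2}{2h^k},\qquad \xi_j=X_j-\bar x_j
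\]
exists and is finite for every $j\in W$. We call $X_j$ the label of $j$ and $\xi_j$ its offset. The label is constant on each $(k+1)$-block in $W$. The offset is constant on each $c_k$-class and each $c'_k$-class in $W$.

Since the labels are finite, all $\bar z_j$ with $j\in W$ have the same norm $R>0$. Since $\bar y_j>0$, we obtain
\begin{equation}\label{eq:oncircle}
 \bar x_j=X_j-\xi_j,\qquad
 \bar y_j=\sqrt{R^2-(X_j-\xi_j)^2},\qquad |X_j-\xi_j|<R.
\end{equation}
In particular, at most $m$ indices of $W$ have the same label and the same offset. Let $C$ be the number of distinct labels in $W$, and let $D$ be the number of distinct offsets. Then
\begin{equation}\label{eq:product}
 |W|\leq mCD.
\end{equation}

\medskip\noindent\textbf{Step 2: find a short relation for each offset.}
Fix an offset $\xi$ and put $W_\xi=\{j\in W:\xi_j=\xi\}$. This set is a union of $c_k$-classes and also a union of $c'_k$-classes. Form a bipartite multigraph whose two vertex sets are these two families of classes. Each $j\in W_\xi$ is an edge, joining the two classes that contain it. Every class has at least $4m$ elements, so the number of vertices is $V\leq|W_\xi|/(2m)$.

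Keep exactly one edge for each label occurring in $W_\xi$. The number $E$ of retained edges satisfies
\[
 2V\leq|W_\xi|/m\leq E\leq C.
\]
By Proposition~\ref{prop:cycle}, there is a cycle $j_1,\ldots,j_L$ of retained edges, with $L$ even and
\[
 2\leq L\leq L_0:=2\log_2C-2.
\]
In particular, $C\geq4$. The labels along the cycle are distinct.

Consecutive edges of the cycle share a $c_k$-class and a $c'_k$-class alternately. The terms in each of the following sums therefore cancel in pairs:
\[
 \sum_{r=1}^L(-1)^r|z_{j_r}-c_k|^2=0,\qquad
 \sum_{r=1}^L(-1)^r|z_{j_r}-c'_k|^2=0 .
\]
For $z=(x,y)$ we have $|z-c'_k|^2-|z-c_k|^2=2h^{k+1}y+h^{2k+2}$. Subtracting the two sums and using that $L$ is even, we find that the alternating sum of the second coordinates vanishes for each $h$. In the limit, \eqref{eq:oncircle} gives
\begin{equation}\label{eq:relation}
 \sum_{r=1}^L(-1)^r\sqrt{R^2-(X_{j_r}-\xi)^2}=0 .
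\end{equation}

\medskip\noindent\textbf{Step 3: count the offsets.}
Every offset satisfies a relation \eqref{eq:relation} for some set of $L$ distinct labels. By Proposition~\ref{prop:curvature}, each such set accounts for at most $2^L$ offsets. Hence
\[
 D\leq\sum_{\substack{2\leq L\leq L_0\\ L\ \mathrm{even}}}\binom CL2^L
 \leq C^{L_0}\sum_{\substack{L\geq2\\ L\ \mathrm{even}}}\frac{2^L}{L!}
 =(\cosh2-1)\,C^{L_0}\leq C^{L_0+1}.
\]
Together with \eqref{eq:product}, this yields $|W|\leq mC^{2\log_2C}$, or equivalently
\begin{equation}\label{eq:branching}
 \log_2C\geq\frac{\lambda(W)}{\sqrt2},
 \qquad\text{where }\lambda(W)=\sqrt{\log_2(|W|/m)} .
\end{equation}

\medskip\noindent\textbf{Step 4: pass to a small block.}
Labels are constant on $(k+1)$-blocks, so $W$ contains at least $C$ such blocks. The smallest of them, $W'$, has at most $|W|/C$ elements. By \eqref{eq:branching},
\[
 \lambda(W')^2\leq\lambda(W)^2-\frac{\lambda(W)}{\sqrt2}
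 \leq\Big(\lambda(W)-\frac1{\sqrt8}\Big)^2 .
\]
Every block has $\lambda\geq\sqrt2$, and so $\lambda(W')\leq\lambda(W)-1/\sqrt8$. Start from any $1$-block and apply this inequality $n-1$ times. The resulting $n$-block gives
\[
 \sqrt2\leq\sqrt{\log_2K}-\frac{n-1}{\sqrt8},
\]
that is, $n\leq\sqrt{8\log_2K}-3$. This contradicts the definition of $n$.
\end{proof}

Compactness allows the circle to be replaced by a thin annulus.

\begin{proposition}\label{prop:annulus}
For each $h\in(0,h_0)$ there is $\eta_0(h)>0$ with the following property. If $0<\eta<\eta_0(h)$ and $P\subset\Z$ is an $(m,\delta)$-regular set with $1\leq|P|\leq K$, then there are $p\in P$ and a station $c$ such that
\begin{equation}\label{eq:annulus}
 \#\big\{z\in P:\big||z-c|-|p-c|\big|\leq4\eta\big\}<4m .
\end{equation}
\end{proposition}

\begin{proof}
Otherwise there are counterexamples along a sequence $\eta\to0$, with the stations fixed. Index the points of each counterexample. Along a subsequence, the index set is fixed, the set of indices in each annulus is fixed, and the points converge. The limit is an $(m,\delta)$-regular family in $\Z$ in which every circle about a station through a member contains at least $4m$ members. This contradicts Proposition~\ref{prop:circle}.
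\end{proof}

An $(h,\eta)$-layout with $h<h_0$ and $\eta<\eta_0(h)$ will be called a \emph{nested layout for $\M(K,m,\delta)$}. Such layouts exist in every neighborhood of the origin.

\subsection{Uniqueness among nonnegative measures}

It remains to show that an ambiguity would fill every annulus in \eqref{eq:annulus} with true sources. For this we apply, within each sensor group, the bisector argument of \cite{Jin2026}, whose version for parallel projections goes back to R\'enyi \cite{Renyi1952}.

\begin{theorem}[Identification with $O(\sqrt{\log K})$ sensors]\label{thm:main}
Let $\Z\subset\{y>0\}\subset\R^2$ be compact, and let $K\geq2$, $m\geq1$, and $\delta>0$. Take a nested layout for $\M(K,m,\delta)$, which has at most $23\,m\sqrt{\log_2K}$ sensors, and any $T\geq2K+1$ distinct positive times. If $\mu\in\M(K,m,\delta)$ and $\widetilde\mu$ is a finite nonnegative measure on $\Z$ with the same readings, then $\widetilde\mu=\mu$.
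\end{theorem}

\begin{proof}
By Proposition~\ref{prop:times}, $\widetilde\mu^b=\mu^b$ at every sensor $b$. By \eqref{eq:bisector}, the distances to two sensors of one group determine a point of $\Z$. Hence $\widetilde\mu$ is carried by at most $K^2$ points.

Suppose that $\nu=\mu-\widetilde\mu$ is nonzero. Let $P$ and $Q$ be the sets of points with positive and negative $\nu$-mass, respectively. Every circle centered at a sensor has $\nu$-mass zero, so it meets $P$ if and only if it meets $Q$. In particular, $P$ is nonempty. Since $\widetilde\mu\geq0$, the set $P$ is contained in the support of $\mu$. It is therefore $(m,\delta)$-regular and has at most $K$ points.

Choose $p\in P$ and a station $c$ satisfying \eqref{eq:annulus}, and let $b_1,\ldots,b_{4m}$ be the sensors of its group. There is $q\in Q$ with $|q-b_1|=|p-b_1|$. For each $i$ there is then $p_i\in P$ with $|p_i-b_i|=|q-b_i|$. The points $p_i$ are distinct: if $p_i=p_j$ with $i\ne j$, then both $b_i$ and $b_j$ would be equidistant from the distinct points $p_i$ and $q$, contrary to \eqref{eq:bisector}. Every $b_i$ is within $\eta$ of $c$, so
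\[
 \big||p_i-c|-|p-c|\big|
 \leq\big||p_i-c|-|q-c|\big|+\big||q-c|-|p-c|\big|\leq4\eta .
\]
The annulus thus contains $4m$ points of $P$, which contradicts \eqref{eq:annulus}.
\end{proof}

The count and separation hypotheses concern only the true source. With exact data, $\mu$ is therefore the unique solution of the convex least-squares problem over all nonnegative measures on $\Z$. The strengths are arbitrary and may coincide.

Two further consequences are immediate. A $\delta$-separated subset of $\Z$ has $O(\delta^{-2})$ points as $\delta\to0$, so $O(\sqrt{\log(1/\delta)})$ sensors identify all $\delta$-separated configurations without a separate bound on the count. Also, Proposition~\ref{prop:times} holds in every dimension. The theorem thus applies to three-dimensional conduction when the true and competing sources are confined to a known plane and the sensors are placed in that plane.

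\section{Parameter stability and boundary uncertainty}\label{sec:stability}

\subsection{Jacobian rank and source counting}

Following \cite{Yang2026}, write $\theta=(z_1,a_1,\ldots,z_k,a_k)$. Let $F_k(\theta)\in\R^{ST}$ be the vector of readings of $\sum_ja_j\delta_{z_j}$, and let $J_k(\theta)$ be its Jacobian. Throughout this subsection, $T\geq2K+1$. For a nested layout, the Jacobian has full rank on the whole source class.

\begin{proposition}\label{prop:jacobian}
For a nested layout for $\M(K,m,\delta)$, the matrix $J_k(\theta)$ has full column rank whenever $\theta$ lists the $k\geq1$ sources of a configuration in $\M(K,m,\delta)$.
\end{proposition}

\begin{proof}
Let $(v_1,\alpha_1,\ldots,v_k,\alpha_k)$ be a nonzero null vector. For each sensor $b$ and each time $t_\ell$,
\[
 \sum_{j=1}^k\Big[\alpha_j\,\phi_{t_\ell}\big(|z_j-b|^2\big)
 +2a_j\,v_j\cdot(z_j-b)\,\phi'_{t_\ell}\big(|z_j-b|^2\big)\Big]=0 .
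\]
By Proposition~\ref{prop:times}(i), the sums of $\alpha_j$ and of $a_jv_j\cdot(z_j-b)$ over the sources on any circle about $b$ both vanish.

Apply Proposition~\ref{prop:annulus} to $P=\{z_j:(v_j,\alpha_j)\ne0\}$, obtaining a point $p=z_j$ and a station $c$. Another point of $P$ can share with $p$ a circle about a sensor of this group only if it lies in the annulus \eqref{eq:annulus}. There are at most $4m-2$ such points, and by \eqref{eq:bisector} each does so for at most one sensor. Hence the group contains two sensors $b,b'$ for which $p$ is the only point of $P$ on its circle. It follows that $\alpha_j=0$ and that $v_j$ is orthogonal to $p-b$ and $p-b'$. These vectors are independent, because the line through $b$ and $b'$ misses $\Z$. Thus $v_j=0$, contradicting $p\in P$.
\end{proof}

Fix $0<a_{\min}\leq a_{\max}$, and let $\Theta_k=(\Z\times[0,a_{\max}])^k$ be the fitting region for $k$ sources. No separation is imposed on fitted locations. Let $\operatorname{dist}(\theta,\theta_*)$ denote the Euclidean parameter distance, minimized over relabelings of the sources.

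\begin{proposition}[Uniform stability and correct count]\label{prop:stability}
Fix a nested layout for $\M(K,1,\delta)$ and the sampling times. There is $\Lambda>0$ such that, whenever $\theta_*$ lists the $k\geq1$ sources of a configuration in $\M(K,1,\delta)$ with strengths in $[a_{\min},a_{\max}]$,
\begin{equation}\label{eq:lipschitz}
 \operatorname{dist}(\theta,\theta_*)\leq\Lambda\norm{F_k(\theta)-F_k(\theta_*)}_2
 \qquad\text{for all }\theta\in\Theta_k .
\end{equation}
Suppose further that the data are $F_k(\theta_*)+e$, with $\norm e_2\leq\epsilon<a_{\min}/(2\Lambda)$. Then $k$ is the smallest source count admitting a fit with residual norm at most $\epsilon$, and every such fit in $\Theta_k$ is within distance $2\Lambda\epsilon$ of $\theta_*$.
\end{proposition}

\begin{proof}
If \eqref{eq:lipschitz} fails for every $\Lambda$, then for some fixed $k$ there are sequences $\theta^{(r)}$ and $\theta_*^{(r)}$ with
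\[
 \norm{F_k(\theta^{(r)})-F_k(\theta^{(r)}_*)}_2<r^{-1}\operatorname{dist}(\theta^{(r)},\theta^{(r)}_*).
\]
Both parameter sets are compact, so we may assume that the sequences converge to $\theta$ and $\theta_*$. The limits have the same readings, and by Theorem~\ref{thm:main} they define the same measure. This measure has $k$ distinct atoms, so after a fixed relabeling $\theta=\theta_*$. Since $F_k$ is continuously differentiable near $\theta_*$,
\[
 F_k(\theta^{(r)})-F_k(\theta_*^{(r)})
 =J_k(\theta_*)\big(\theta^{(r)}-\theta_*^{(r)}\big)+o\big(|\theta^{(r)}-\theta_*^{(r)}|\big).
\]
Any limit of the normalized differences is then a unit null vector of $J_k(\theta_*)$, contrary to Proposition~\ref{prop:jacobian}.

The true parameters have residual norm at most $\epsilon$. By \eqref{eq:lipschitz}, every fit in $\Theta_k$ with this property is within $2\Lambda\epsilon<a_{\min}$ of $\theta_*$. A fit with fewer sources can be completed to an element of $\Theta_k$ by adding zero strengths. Its distance from $\theta_*$ is then at least $a_{\min}$, so its residual norm exceeds $\epsilon$.
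\end{proof}

For sufficiently small noise, this verifies the gap hypothesis of \cite[Proposition~2]{Yang2026} uniformly over the separated class. It does not ensure that a local solver finds an accepted fit.

\subsection{A finite plate with unknown boundary conditions}

If the history is observed on an initial time interval, the boundary need not be modeled, provided that it is farther from the sensors than the sources are. Let $B_R$ be the open disc of radius $R$ about the origin. We say that $u$ is a \emph{local temperature with source $\mu$} if $u-u_\mu$ extends continuously to $\overline{B_R}\times[0,t_0]$, vanishes at $t=0$, and solves the homogeneous heat equation in $B_R\times(0,t_0]$. No condition is imposed outside the disc.

\begin{proposition}\label{prop:plate}
Take a nested layout for $\M(K,m,\delta)$ such that $|z-b|<R-|b|$ for all $z\in\Z$ and all sensors $b$. Let $\mu\in\M(K,m,\delta)$, and let $\widetilde\mu$ be any finite configuration in $\Z$. If local temperatures $u$ and $\widetilde u$ with sources $\mu$ and $\widetilde\mu$ agree at all sensors for $0<t<t_0$, then $\widetilde\mu=\mu$.
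\end{proposition}

\begin{proof}
Put $w=(\widetilde u-u_{\widetilde\mu})-(u-u_\mu)$. Fix a sensor $b$ and let $r=R-|b|$. Equality of the histories gives
\begin{equation}\label{eq:remainder}
 w(b,t)=\int\phi_t\,d(\mu^b-\widetilde\mu^b).
\end{equation}
For $\gamma>0$, the function $e^{\kappa\gamma^2t}I_0(\gamma|z-b|)$ is a positive solution of the heat equation, where $I_0$ is the modified Bessel function. The maximum principle on the disc $|z-b|\leq r$ yields
\[
 |w(b,t)|\leq\norm w_\infty\,e^{\kappa\gamma^2t}/I_0(\gamma r).
\]
Choose $\gamma=r/(2\kappa t)$. Since $\ln I_0(s)\sim s$ as $s\to\infty$, we obtain
\[
 \limsup_{t\to0}\,4\kappa t\ln|w(b,t)|\leq-r^2 .
\]
On the other hand, $4\kappa t\ln\phi_t(s)\to-s$ for each $s>0$. If $\mu^b-\widetilde\mu^b$ were nonzero, its smallest atom $s_0<r^2$ would dominate the finite sum \eqref{eq:remainder}, and $4\kappa t\ln|w(b,t)|$ would tend to $-s_0>-r^2$. Hence the distance measures agree at every sensor. The whole-space readings then agree as well, and Theorem~\ref{thm:main} applies.
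\end{proof}

The condition on the layout holds for small $h$ and $\eta$ whenever $\Z\subset B_R$. The two temperatures may come from plates of different shapes with different boundary conditions.

\section{Unavoidable ambiguities}\label{sec:limits}

\subsection{Sources without a prescribed separation}\label{sec:factorial}

We now return to $\R^d$, $d\geq2$, and allow the sources to be arbitrarily close. An alternating sum over permutations produces an ambiguity for every layout.

\begin{theorem}[An ambiguity for every layout]\label{thm:factorial}
Let $d\geq2$ and $S\geq1$. Let $b_1,\ldots,b_S\in\R^d$ be any sensors, and let $U\subset\R^d$ be a nonempty open set containing none of them. There are two disjoint nonempty subsets of $U$, each with at most $(S+1)!/2$ points, such that unit sources on the two sets produce the same temperature at every sensor for all $t>0$.
\end{theorem}

\begin{proof}
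First let $d=2$, identify the plane with $\mathbb C$, and discard repeated sensors. Let $w\in\mathbb C$, and let $\zeta_0,\ldots,\zeta_S$ be complex numbers of modulus one. For each permutation $\pi$ of $\{0,\ldots,S\}$, define
\begin{equation}\label{eq:permutation}
 z_\pi=\zeta_{\pi(0)}^{-1}\Big(w-\sum_{j=1}^S\zeta_{\pi(j)}b_j\Big).
\end{equation}
For $1\leq i\leq S$, multiplication by $\zeta_{\pi(0)}$ gives
\[
 |z_\pi-b_i|=\Big|w-\big(\zeta_{\pi(0)}+\zeta_{\pi(i)}\big)b_i
 -\sum_{\substack{1\leq j\leq S\\ j\ne i}}\zeta_{\pi(j)}b_j\Big| .
\]
The right-hand side is unchanged when the values $\pi(0)$ and $\pi(i)$ are exchanged. This exchange is a bijection between even and odd permutations. Therefore
\[
 \mu_{\rm even}=\sum_{\pi\ \mathrm{even}}\delta_{z_\pi}
 \qquad\text{and}\qquad
 \mu_{\rm odd}=\sum_{\pi\ \mathrm{odd}}\delta_{z_\pi}
\]
have the same distance measure at every sensor. By \eqref{eq:response}, their histories agree.

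We next choose the parameters so that the points are distinct and lie in $U$. Let $\pi\ne\sigma$. If $\pi(0)\ne\sigma(0)$, the coefficient of $w$ in $z_\pi-z_\sigma$ is $\zeta_{\pi(0)}^{-1}-\zeta_{\sigma(0)}^{-1}$, which is not identically zero. If $\pi(0)=\sigma(0)$, then
\[
 \zeta_{\pi(0)}(z_\pi-z_\sigma)=\sum_{l\ne\pi(0)}\zeta_l\big(b_{\sigma^{-1}(l)}-b_{\pi^{-1}(l)}\big),
\]
and some coefficient is nonzero because the sensors are distinct. In both cases, $z_\pi-z_\sigma$ is a nonzero real-analytic function on the connected parameter manifold. All $(S+1)!$ points are therefore distinct for a dense set of parameters. Fix $z_0\in U$. When every $\zeta_l$ equals $1$ and $w=z_0+\sum_jb_j$, all the points equal $z_0$. Nearby parameters in the dense set give the required configurations.

For $d\geq3$, choose a two-dimensional affine plane that meets $U$, and apply the construction to the distinct orthogonal projections of the sensors onto it. Points of this plane that are equidistant from the projection of a sensor are equidistant from the sensor itself.
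\end{proof}

Suppose that $\Z$ has nonempty interior. A layout that distinguishes all configurations of at most $K$ unit sources in $\Z$ must satisfy $(S+1)!>2K$. By Stirling's formula,
\begin{equation}\label{eq:lower}
 S\geq(1-o(1))\frac{\ln K}{\ln\ln K}\qquad\text{as }K\to\infty .
\end{equation}
This contrasts with dimension one, where two sensors identify every finite configuration \cite[Theorem~2.2]{Jin2026}. It also shows that, for $m=1$ and large $K$, no single layout of the size given in Theorem~\ref{thm:main} works for all $\delta>0$.

For unit strengths, \eqref{eq:lower} is optimal up to a factor of order $(\ln\ln K)^2$. By \cite[Theorem~1.1]{Lester2026}, for $q\geq2$ and $K\geq2$, almost every list of at least
\[
 (4q-2)\ln(2K)\ln\big(q\log_2(2K)\big)+q+1
\]
vectors in $\R^q$ has the property that the corresponding scalar projections distinguish all multisets of $K$ points, and hence all smaller ones. Take $q=d+1$ and lift $z$ to $(z,|z|^2)$. The distance measure at $b$ is a translate of the projection of the lifted sources along $(-2b,1)$. Rescaling a vector does not affect the property, so almost every layout of this size distinguishes all configurations of at most $K$ unit sources. The smallest possible number of sensors for this class is thus $(\ln K)^{1+o(1)}$ in each fixed dimension $d\geq2$.

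\subsection{Collinear sensors}

The stations $c'_k$ in \eqref{eq:stations} lie only slightly off the first coordinate axis, but the sensors cannot all be placed on that axis. Collinear sensors are equivalent to parallel projections, and the classical cube construction \cite{MPS2008,Lester2026} then gives ambiguities between separated sources.

\begin{proposition}\label{prop:collinear}
Let $\Z\subset\{y>0\}\subset\R^2$ be compact with nonempty interior. There is $c_\Z>0$ such that, if $\delta\leq c_\Z K^{-2}$, no layout of $S\leq1+\log_2K$ sensors on the line $y=0$ distinguishes all configurations in $\M(K,1,\delta)$, even from complete histories.
\end{proposition}

\begin{proof}
The map $\Psi(x,y)=(x,x^2+y^2)$ is injective and Lipschitz on $\Z$, and $\Psi(\Z)$ contains a disc, say with center $w_0$ and radius $r$. For $b_i=(\beta_i,0)$, we have
\[
 |z-b_i|^2=(-2\beta_i,1)\cdot\Psi(z)+\beta_i^2 .
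\]
Let $v_i$ be a unit vector orthogonal to $(-2\beta_i,1)$, and define
\[
 z_I=\Psi^{-1}\Big(w_0+r\sum_{i\in I}3^{-i}v_i\Big),\qquad I\subset\{1,\ldots,S\}.
\]
Adding or removing $i$ does not change $|z_I-b_i|$. The $2^{S-1}\leq K$ points with $|I|$ even therefore have the same distance measures as those with $|I|$ odd. By considering the first index at which two subsets differ, we see that the points $\Psi(z_I)$ are at least $r3^{-S}/2\geq rK^{-2}/6$ apart. The assertion follows with $c_\Z$ equal to $r/6$ divided by a Lipschitz constant of $\Psi$ on $\Z$.
\end{proof}

\section{Discussion and conclusions}\label{sec:conclusions}

The number of sensors needed to identify every configuration depends strongly on the layout and on whether a separation is prescribed. Table~\ref{tab:summary} collects the bounds. In the plane, a nested layout identifies separated sources with $O(\sqrt{\log K})$ sensors. Without separation, every layout needs nearly logarithmically many. Source separation therefore affects the required number of sensors even when the data are exact, in addition to its familiar effect on noise amplification.

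\begin{table}[htbp]\centering\small
\caption{Sensor counts for identifying all configurations of at most $K$ sources from exact whole-space data, in a compact region with nonempty interior.}\label{tab:summary}
\begin{tabularx}{\textwidth}{XXXl}\toprule
Sources & Layout & Number of sensors & Reference\\\midrule
Positive strengths, $d\geq2$ & Any layout in general position & $dK+1$ suffice & \cite{Jin2026}\\
Unit strengths, fixed $d\geq2$ & Almost any layout & $O(\ln K\ln\ln K)$ suffice & From \cite{Lester2026}\\
Unit strengths, $d\geq2$ & Any layout & $(1-o(1))\ln K/\ln\ln K$ needed & Theorem~\ref{thm:factorial}\\
$\delta$-separated, $d=2$, $\delta\leq c_\Z K^{-2}$ & On the line $y=0$ & More than $1+\log_2K$ needed & Proposition~\ref{prop:collinear}\\
$\delta$-separated, $d=2$, any given $\delta>0$ & Nested, depending on $\delta$ & $23\sqrt{\log_2K}$ suffice & Theorem~\ref{thm:main}\\
\bottomrule
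\end{tabularx}
\end{table}

The results concern the information contained in the data. The parameters $h_0$, $\eta_0$, and $\Lambda$ are obtained by compactness, and we give no estimates for them. Since the sensors of a nested layout are very close together, the admissible noise level in Proposition~\ref{prop:stability} should be expected to be small. The explicit count in Theorem~\ref{thm:main} also gives no improvement on $2K+1$ for the handful of sources used in the experiments of \cite{Yang2026}.

Three questions remain open. We have no lower bound that grows with $K$ for separated sources and freely placed sensors, so a bounded number might suffice. The sufficiency proof is planar: on a sphere, a label and an offset determine a circle rather than a point, and \eqref{eq:product} fails. Finally, it would be interesting to know whether the order $\ln K/\ln\ln K$ in \eqref{eq:lower} can be attained for unrestricted sources.

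\begingroup
\small
\begin{thebibliography}{99}

\bibitem{LeNiliot2004}
C.~Le Niliot and F.~Lef\`evre.
A parameter estimation approach to solve the inverse problem of point heat sources identification.
\emph{Int. J. Heat Mass Transfer}, 47:827--841, 2004.

\bibitem{Ling2006}
L.~Ling, M.~Yamamoto, Y.~C. Hon, and T.~Takeuchi.
Identification of source locations in two-dimensional heat equations.
\emph{Inverse Problems}, 22:1289--1305, 2006.

\bibitem{Yang2026}
X.~Yang and Z.~Deng.
Reconstructing constant point heat sources from few temperature sensors: sparse selection and spatial resolution.
arXiv:2610.21301, 2026.

\bibitem{Rundell2020}
W.~Rundell and Z.~Zhang.
On the identification of source term in the heat equation from sparse data.
\emph{SIAM J. Math. Anal.}, 52:1526--1548, 2020.

\bibitem{Dalmasso2026}
U.~Dalmasso, S.~Cen, and Y.~Kian.
Recovery of a measure-valued source in the heat equation from sparse boundary measurements.
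arXiv:2607.15841, 2026.

\bibitem{Jin2026}
B.~Jin and Z.~Zhou.
On the unique identification of finitely many radial heat sources.
arXiv:2611.30686, 2026.

\bibitem{Salman2016}
Y.~Salman.
Recovering finite parametric distributions and functions using the spherical mean transform.
arXiv:1610.09553, 2016.

\bibitem{Liu2025}
X.~Liu, Q.~Shi, and J.~Wang.
Identifying point sources for biharmonic wave equation from the scattered fields at sparse sensors.
arXiv:2503.06524, 2025.

\bibitem{MPS2008}
J.~Matou\v{s}ek, A.~P\v{r}\'iv\v{e}tiv\'y, and P.~\v{S}kovro\v{n}.
How many points can be reconstructed from $k$ projections?
\emph{SIAM J. Discrete Math.}, 22:1605--1623, 2008.

\bibitem{Lester2026}
C.~G. Lester and R.~H. S{\o}rensen.
How many sorted projections determine any $n$ points in $\R^k$?
arXiv:2611.06470, 2026.

\bibitem{AQ1996}
M.~L. Agranovsky and E.~T. Quinto.
Injectivity sets for the Radon transform over circles and complete systems of radial functions.
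\emph{J. Funct. Anal.}, 139:383--414, 1996.

\bibitem{AQ2001}
M.~L. Agranovsky and E.~T. Quinto.
Geometry of stationary sets for the wave equation in $\R^n$: the case of finitely supported initial data.
\emph{Duke Math. J.}, 107:57--84, 2001.

\bibitem{Donoho1992}
D.~L. Donoho.
Superresolution via sparsity constraints.
\emph{SIAM J. Math. Anal.}, 23:1309--1331, 1992.

\bibitem{Karlin1966}
S.~Karlin and W.~J. Studden.
\emph{Tchebycheff Systems: With Applications in Analysis and Statistics}.
Interscience, New York, 1966.

\bibitem{deCastro2012}
Y.~de Castro and F.~Gamboa.
Exact reconstruction using Beurling minimal extrapolation.
\emph{J. Math. Anal. Appl.}, 395:336--354, 2012.

\bibitem{Diestel2017}
R.~Diestel.
\emph{Graph Theory}. Fifth edition, Springer, Berlin, 2017.

\bibitem{Renyi1952}
A.~R\'enyi.
On projections of probability distributions.
\emph{Acta Math. Acad. Sci. Hungar.}, 3:131--142, 1952.

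\end{thebibliography}
\endgroup
\end{document}
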